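\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Peak-Entry Evaluation: A Short Proof of the\\ Q-Policy Sample Complexity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Cherukuri, Lala and Yardi: under their assumptions, $\widetilde O(d\kappa/\epsilon)$ quantum queries determine an action-value function to Euclidean error $\epsilon$. The proof uses one row of the Bellman equation and one amplitude estimate. It removes the sparsity factor $d$, and its dependence on the accuracy, the horizon and the scale of the values is optimal. One qualification is necessary. The original paper treats its spectral inequality as equivalent to good conditioning of the Bellman equation. We use the conditioning, and we show that with the inequality alone the theorem is false. The theorem also fails without the paper's assumption that the normalized value function is already stored. For that setting we prove a replacement that is optimal, up to a logarithm, at constant sparsity.
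\end{abstract}

\section{Introduction}

Policy evaluation asks for the expected discounted return $Q^\pi$ of a policy $\pi$ at each of $N$ state--action pairs. Monte Carlo estimates one expectation to accuracy $\epsilon$ from about $\epsilon^{-2}$ samples, while quantum amplitude estimation needs about $\epsilon^{-1}$ \cite{bhmt}. The main theorem of the Q-Policy paper \cite[Theorem 5.2]{qpolicy} asserts this rate for the whole vector $Q^\pi$, in Euclidean norm, with no polynomial factor in $N$.

The difficulty is the dependence on $N$. The argument in \cite{qpolicy} runs several rounds of Bellman updates and estimates every entry in every round. It then removes a factor $\sqrt N$ by a vector-valued argument that it does not supply, omits the number of entries from the total cost, and replaces $(d\kappa)^2$ by $d\kappa$.

In this work we avoid vector estimation. One hypothesis of the theorem supplies the direction of $Q^\pi$, so only a scalar is unknown. We recover it from the Bellman equation at an entry of largest absolute value. That row is stable because an average of the entries cannot exceed the largest one.

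\section*{Contributions and Scope}

\begin{itemize}
\item \textbf{A Short Proof:} Theorem~\ref{thm:main} gives the bound of \cite{qpolicy} without iteration, block-encodings, control variates or a union bound. Its only tool is scalar amplitude estimation, whose proof we include.
\item \textbf{Sharpness:} Theorem~\ref{thm:lower} shows that our bound is optimal, and that neither the conditioning nor the stored vector can be dropped.
\item \textbf{Evaluation from Scratch:} Theorem~\ref{thm:model} evaluates all policies at once without a stored vector, at the necessary price in $N$.
\end{itemize}

\noindent\textbf{Scope and Positioning:} The assumptions in \cite{qpolicy} are informal, and Section~\ref{sec:ass} states how we read them. We do not prove the bound with a universal constant from the printed spectral inequality alone, since that statement is false. Our upper bounds concern the algorithms given here, not the entrywise readout in \cite{qpolicy}. We use no result of that paper.

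\section{Related Work}

\subsection{Quantum policy evaluation}
Montanaro \cite{montanaro} estimates a bounded mean by encoding it in an amplitude, as we do. Wiedemann et al.\ \cite{wiedemann} apply this to coherent trajectories, which gives the rate $1/\epsilon$ for one starting state. This is the simplest earlier argument we know, but repeating it at every pair costs a factor $N^{3/2}$ in Euclidean norm. Wang et al.\ \cite{wang} approximate $Q^*$ in maximum norm with $\widetilde O(NH^{3/2}/\epsilon)$ queries, where $H=(1-\gamma)^{-1}$ and $\epsilon=O(H^{-1/2})$, and they prove a matching lower bound. Their algorithm is variance-reduced value iteration. Doriguello \cite{doriguello} gives further improvements for finding policies. Cherrat et al.\ \cite{cherrat} prepare a quantum state proportional to $Q^\pi$ with a linear-system solver. None of these works assumes that the direction of $Q^\pi$ is given.

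\subsection{Norm estimation and comparison techniques}
Estimating the norm of a solution separately from its direction is familiar for quantum linear systems \cite{hhl,dalzell}. Examining a largest entry is the classical argument for diagonally dominant matrices \cite{varah}. Our observation is that, under the hypotheses of \cite{qpolicy}, these two ideas reduce the theorem to a single angle. The lower bounds combine Ambainis's adversary argument \cite{ambainis} with Assouad's hypercube \cite{assouad}, on slowly mixing chains like those of \cite{azar,wang}. Theorem~\ref{thm:model} uses a simulation lemma \cite{kearns} in its standard Hellinger form; see \cite{foster}.

\section{Background and Preliminaries}

\subsection{Reinforcement Learning}
Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite Markov decision process with $0\le\gamma<1$. Put $N=|\mathcal S||\mathcal A|$ and $H=(1-\gamma)^{-1}$. For pairs $x=(s,a)$ and $y=(s',a')$, let $P^\pi(x,y)=P(s'\mid x)\,\pi(a'\mid s')$. Then $Q^\pi$ is the unique fixed point of $T_\pi v=r+\gamma P^\pi v$:
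\begin{equation}\label{eq:bellman}
Q^\pi=r+\gamma P^\pi Q^\pi .
\end{equation}

\subsection{Quantum Access}
We use the oracles of \cite[Appendix B]{qpolicy}. On input $x$, the unitary $\mathcal O_P$ prepares $\sum_{s'}\sqrt{P(s'\mid x)}\ket{s'}$ in a second register. Likewise $\mathcal O_\pi$ samples an action coherently, and $\mathcal O_r$ returns $r(x)$. A \emph{query}, or sample, is one use of an oracle or its inverse, possibly controlled. Other operations are exact and are not counted. Throughout, $0<\delta<1/2$.

\subsection{Quantum Amplitude Estimation}
We need the algorithm of Brassard et al.\ \cite{bhmt} in its angle form.

\begin{lemma}[Amplitude Estimation]\label{lem:ae}
Let $\mathcal U$ be a unitary and $\Pi$ a known projector, with $\|\Pi\,\mathcal U\ket0\|=\sin\theta$ and $\theta\in[0,\pi/2]$. For $0<\alpha\le1$, one can find $\hat\theta$ such that $|\hat\theta-\theta|\le\alpha$ with probability at least $1-\delta$, using $O(\alpha^{-1}\log(1/\delta))$ calls to $\mathcal U^{\pm1}$.
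\end{lemma}

\section{Peak-Entry Evaluation}

\subsection{Framework Overview}
Suppose that $u=Q^\pi/\|Q^\pi\|_2$ is stored. Choose a pair $x^*$ maximizing $|u|$ and put $w=u/u(x^*)$. Every entry of $w$ lies in $[-1,1]$, and $Q^\pi=Q^\pi(x^*)\,w$. Algorithm~\ref{alg} estimates the remaining number $Q^\pi(x^*)$.

\subsection{Quantum Bellman Update at One Pair}
The circuit $\mathcal U$ performs one sampled backup of $w$ at $x^*$. It calls $\mathcal O_P$ and $\mathcal O_\pi$ once each to draw a successor pair $y$, looks up $w(y)$, and rotates a flag qubit:
\begin{equation}\label{eq:circuit}
\mathcal U\ket0=\sum_y\sqrt{P^\pi(x^*,y)}\,\ket y\left(\sqrt{\tfrac{1+w(y)}2}\,\ket0+\sqrt{\tfrac{1-w(y)}2}\,\ket1\right).
\end{equation}
Let $\Pi$ be the projector onto flag $1$.

\begin{algorithm}[h]
\caption{Peak-Entry Evaluation}\label{alg}
\begin{algorithmic}[1]
\Require Table $u$, bound $B\ge\|Q^\pi\|_2$, accuracy $\epsilon$, failure probability $\delta$
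\State If $\epsilon\ge B$, return $0$.
\State \textbf{Rescaling:} Find $x^*\in\arg\max_x|u(x)|$ and set $w=u/u(x^*)$.
\State \textbf{Estimation:} Obtain $\hat\theta$ from Lemma~\ref{lem:ae} for the circuit \eqref{eq:circuit}, with $\alpha=\epsilon/(4B\sqrt H)$.
\State \Return $\widehat Q^\pi=r(x^*)\,w/(1-\gamma\cos2\hat\theta)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

Complete proofs of all statements are in Appendix~\ref{app:proofs}.

\subsection{Assumptions}\label{sec:ass}

\begin{enumerate}[label=(A\arabic*)]
\item \textbf{Sparsity.} Every pair has at most $d$ possible successor states.
\item \textbf{Spectral Bound.} (i) $\|T_\pi\|:=\sup_{\|v\|_2\le1}\|T_\pi v\|_2\le\kappa<1/\gamma$. (ii) The Bellman equation is well conditioned: $\|(I-\gamma P^\pi)^{-1}\|_2\le R$ for a constant $R$.
\item \textbf{Stored Direction.} The vector $u=Q^\pi/\|Q^\pi\|_2$ is held in a data structure, which we call the table.
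\end{enumerate}
The parameters are known to the algorithm. The paper \cite{qpolicy} prints the inequality in (A2)(i) in its Section 5.1, and describes good conditioning as an equivalent form in its Appendix B. It does not define the norm of the affine map $T_\pi$ or quantify the conditioning, so these two formulas are our reading. Appendix~\ref{app:ass} treats other readings.

\subsection{Sample Complexity of Evaluation}

\begin{theorem}[Evaluation Sample Complexity]\label{thm:main}
Assume (A3), and let $B\ge\|Q^\pi\|_2$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns a classical vector satisfying $\|\widehat Q^\pi-Q^\pi\|_2\le\epsilon$. The number of backups and the total number of queries are both
\[
O\bigl(B\sqrt H\,\epsilon^{-1}\log(1/\delta)\bigr).
\]
Under (A1)--(A3) one may take $B=R\kappa$, and this count is
\[
O\bigl(R^{3/2}\kappa\,\epsilon^{-1}\log(1/\delta)\bigr)=\widetilde O(d\,\kappa\,\epsilon^{-1}).
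\]
\end{theorem}

\paragraph{Proof sketch.} Row $x^*$ of \eqref{eq:bellman} gives $Q^\pi=r(x^*)w/(1-\gamma\cos2\theta)$. The logarithm of the denominator is $2\sqrt H$-Lipschitz in $\theta$. An error $\alpha$ in the angle therefore multiplies the whole vector by $1+O(\alpha\sqrt H)$.

\subsection{Optimality and Necessity of the Assumptions}

\begin{theorem}[Lower Bounds]\label{thm:lower}
There are families of processes, with one action and $d=2$, on which Euclidean error $\epsilon$ with probability $2/3$ requires the following numbers of queries in the worst case. In (a) and (b), $\gamma\in[1/2,1)$ and $0<\epsilon\le B/288$ are arbitrary.
\begin{enumerate}[label=(\alph*)]
\item $\Omega(B\sqrt H/\epsilon)$ with the table, where $N=2$ and $\|Q^\pi\|_2\le B$.
\item $\Omega(NB\sqrt H/\epsilon)$ without the table, where $N$ is any even number and $\|Q^\pi\|_2\le B$.
\item $\Omega(N^{1/6}/\epsilon)$ with the table, for $\epsilon\le1$ and infinitely many $N$, where $\gamma=1/2$ and $\|T_\pi\|\le1.9$.
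\end{enumerate}
In (a) and (b) the rewards are $\pm B/(H\sqrt N)$ and $\|(I-\gamma P^\pi)^{-1}\|_2=H$. If $B=1$, then also $\|T_\pi\|\le1$.
\end{theorem}

\paragraph{Proof sketch.} Hide one bit in the switching probability of each of $N/2$ two-state chains. With a single chain, the bit changes the length of $Q^\pi$ but not its direction. Attaching a tree magnifies that change.

\paragraph{Implication.} By (a), the first bound of Theorem~\ref{thm:main} is optimal for constant $\delta$. By (c), the bound $\widetilde O(d\kappa/\epsilon)$ is false under (A1), (A2)(i) and (A3) alone, even at fixed $\gamma$. By (b) with $B=1$ and $\gamma=1/2$, it is false under (A1) and (A2) alone.

\subsection{End-to-End Complexity}

An agent that starts from scratch has no table. It can instead estimate the transitions once and reuse them for every policy.

\begin{theorem}[Evaluation Without a Table]\label{thm:model}
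Suppose that $|r|\le1$ and that, for each pair, a list of at most $d$ states containing all its successors is known. For $0<\epsilon\le H$,
\[
O\bigl(N(dH)^{3/2}\epsilon^{-1}\log(N/\delta)\bigr)
\]
queries produce a model whose value functions, with probability at least $1-\delta$, satisfy $\|\widehat Q^\pi-Q^\pi\|_\infty\le\epsilon$ for all $\pi$ simultaneously. On this event, an optimal policy of the model is $2\epsilon$-optimal.
\end{theorem}

\paragraph{Proof sketch.} Estimate the square roots of the transition probabilities. Euclidean error $\rho$ in each row changes the law of a $t$-step trajectory by $O(\rho\sqrt t)$.

\paragraph{Implication.} Replacing $\epsilon$ by $\epsilon/\sqrt N$ gives Euclidean error $\epsilon$ with $\widetilde O((NdH)^{3/2}/\epsilon)$ queries. For constant $d\ge2$, this matches Theorem~\ref{thm:lower}(b) with $B=H\sqrt N$.

\subsection{Robustness}

\begin{theorem}[Inexact Table]\label{thm:robust}
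Let $\epsilon<B$. If Algorithm~\ref{alg} receives a real unit vector $\tilde u$ with $\|\tilde u-u\|_2\le\epsilon/(3NHB)$ in place of $u$, its error is at most $7\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\paragraph{Proof sketch.} The algorithm divides only by a peak entry, of size at least $N^{-1/2}$, and by a denominator of size at least $1/H$.

\section{Discussion}

The short proof shows where the independence of $N$ comes from. Assumption (A3) supplies all but one of the unknown numbers, and Theorems~\ref{thm:main} and~\ref{thm:lower}(b) show that this saves a factor of order at least $N$. The quantum gain is the rate $1/\epsilon$ for the last number. A greedy policy depends only on the direction of $Q^\pi$, so (A3) already determines the next step of policy iteration. Theorem~\ref{thm:model} is therefore the more relevant statement for learning a policy.

\section{Conclusion}

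With its conditioning hypothesis made explicit, the Q-Policy evaluation bound follows from one scalar equation and one amplitude estimate. The cost under (A3) is $\Theta(B\sqrt H/\epsilon)$ at constant failure probability, in the range of Theorem~\ref{thm:lower}(a).

\appendix
\section*{Technical Appendix}

\section{Proofs}\label{app:proofs}

The first two proofs establish the main theorem and use nothing from the remaining three.

\subsection*{Proof of Lemma~\ref{lem:ae}}

\begin{proof}
We follow \cite{bhmt}. Put $\ket\psi=\mathcal U\ket0$ and $G=(2\ket\psi\!\bra\psi-I)(I-2\Pi)$, which costs two calls. The product of reflections $G$ rotates the plane spanned by $\Pi\psi$ and $(I-\Pi)\psi$ through $2\theta$. So $\psi$ is a sum of orthogonal eigenvectors with eigenvalues $e^{2i\phi}$, where $\phi=\pm\theta$. (If $\theta\in\{0,\pi/2\}$, then $\psi$ is itself such an eigenvector.)

Let $M=\lceil3\pi/\alpha\rceil$. Prepare $M^{-1/2}\sum_{k=0}^{M-1}\ket kG^k\ket\psi$ and measure the first register in the Fourier basis. On outcome $j$, output the distance from $\pi j/M$ to $\pi\mathbb Z$. By orthogonality we may treat each eigenvector separately. Write the distance from $\phi-\pi j/M$ to $\pi\mathbb Z$ as $\pi s_j/M$. The output has error at most $\pi s_j/M$, and for $s_j>0$,
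\[
\Pr[j]=\Bigl|\frac1M\sum_{k=0}^{M-1}e^{2ik(\phi-\pi j/M)}\Bigr|^2\le\frac1{M^2\sin^2(\pi s_j/M)}\le\frac1{4s_j^2}.
\]
On each side of $\phi$ the numbers $s_j$ are spaced one apart. Hence the error exceeds $\alpha$ with probability at most $2\sum_{k\ge3}1/(4k^2)<1/4$. By Hoeffding's inequality, the median of $O(\log(1/\delta))$ runs fails with probability at most $\delta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We may assume $\epsilon<B$. By \eqref{eq:circuit}, the flag probability is $\sin^2\theta=(1-(P^\pi w)(x^*))/2$, so $(P^\pi w)(x^*)=\cos2\theta$. Write $Q^\pi=qw$. Since $w(x^*)=1$, row $x^*$ of \eqref{eq:bellman} reads $q=r(x^*)+\gamma q\cos2\theta$. Thus, with $D(t)=1-\gamma\cos2t>0$,
\[
Q^\pi=\frac{r(x^*)}{D(\theta)}\,w,\qquad\text{and so}\qquad\widehat Q^\pi=\frac{D(\theta)}{D(\hat\theta)}\,Q^\pi .
\]
By the AM--GM inequality,
\[
D(t)=(1-\gamma)\cos^2t+(1+\gamma)\sin^2t\ \ge\ \sqrt{1-\gamma^2}\,|\sin2t|\ \ge\ \frac{|D'(t)|}{2\sqrt H}.
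\]
So $\log D$ is $2\sqrt H$-Lipschitz. With probability at least $1-\delta$ we have $|\hat\theta-\theta|\le\alpha$. Since $|e^z-1|\le2|z|$ for $|z|\le1$, this gives
\begin{equation}\label{eq:ratio}
\Bigl|\frac{D(\theta)}{D(\hat\theta)}-1\Bigr|\le4\sqrt H\,\alpha=\frac\epsilon B .
\end{equation}
Hence $\|\widehat Q^\pi-Q^\pi\|_2\le\epsilon$. The algorithm makes one reward query and $O(\alpha^{-1}\log(1/\delta))$ backups of two queries each, which is the first bound.

Under (A2), $\|r\|_2=\|T_\pi0\|_2\le\kappa$, so $\|Q^\pi\|_2\le R\kappa$. Also $(I-\gamma P^\pi)^{-1}\mathbf 1=H\mathbf 1$, so $H\le R$. This gives the second bound.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\textbf{1. The instances.} Let $\theta_0=1/(2\sqrt H)$, $0<\alpha\le\theta_0$ and $c>0$. For $z\in\{0,1\}^m$, take states $(i,\pm)$ for $1\le i\le m$, with rewards $\pm c$. A transition keeps $i$ and flips the sign with probability $\sin^2\theta_i$, where $\theta_i=\theta_0+z_i\alpha$. Substitution in \eqref{eq:bellman} shows that
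\[
Q^\pi(i,\pm)=\pm c/D(\theta_i).
\]
The matrix $P^\pi$ is symmetric and stochastic. So it has norm $1$, the resolvent has norm $H$, and $\|T_\pi\|\le\|r\|_2+\gamma$.

Since $\gamma\ge1/2$, we have $2\theta_0<\pi/4$. On $[\theta_0,2\theta_0]$, therefore, $D(t)\le1/H+2t^2\le3/H$ and $D'(t)\ge\sin2t\ge\theta_0$. Integrating $D'/D^2$ gives
\begin{equation}\label{eq:gap}
\Delta:=\frac c{D(\theta_0)}-\frac c{D(\theta_0+\alpha)}\ge\frac{c\,\alpha H^{3/2}}{18}.
\end{equation}

Implement the transition oracle $O_z$ by rotating the sign qubit of the output register through $\theta_i$, and then adding the input label to that register bitwise. The other oracles do not depend on $z$. Let $z^i$ be $z$ with bit $i$ flipped, and let $\Pi_i$ project onto the inputs $(i,\pm)$. Then $E=O_z^\dagger O_{z^i}-I$ satisfies $E=\Pi_iE\Pi_i$ and $\|E\|\le\alpha$. The same holds for inverse and controlled queries.

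\medskip\noindent
\textbf{2. Learning the bits.} We claim that guessing a uniformly random $z$, with an expected fraction at most $3/8$ of wrong bits, takes $n\ge m/(32\alpha)$ queries.

Defer all measurements, and let $\psi_z$ be the state of the algorithm, initially independent of $z$. One query changes $\langle\psi_z,\psi_{z^i}\rangle$ by at most
\[
\alpha\|\Pi_i\psi_z\|\,\|\Pi_i\psi_{z^i}\|\le\tfrac\alpha2\bigl(\|\Pi_i\psi_z\|^2+\|\Pi_i\psi_{z^i}\|^2\bigr).
\]
The $\Pi_i$ are mutually orthogonal, so the average of this over $z$ and $i$ is at most $\alpha/m$. The final states thus satisfy $\mathbb E_{z,i}\|\psi_z-\psi_{z^i}\|^2\le2n\alpha/m$.

Let $e_{z,i}$ be the probability of guessing bit $i$ wrongly on input $z$. The event that the guess equals $z_i$ has probability $1-e_{z,i}$ on $\psi_z$ and $e_{z^i,i}$ on $\psi_{z^i}$. Hence $1-e_{z,i}-e_{z^i,i}\le\|\psi_z-\psi_{z^i}\|$. Averaging gives $1/4\le\sqrt{2n\alpha/m}$, which proves the claim.

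\medskip\noindent
\textbf{3. Parts (a) and (b).} Take $N=2m$, $c=B/(H\sqrt N)$ and $\alpha=144\epsilon/(B\sqrt H)\le\theta_0$. Then $\|Q^\pi\|_2\le B$ and $\|T_\pi\|\le B(1-\gamma)+\gamma$. By \eqref{eq:gap}, $\Delta\ge8\epsilon/\sqrt N$.

Given an estimate of $Q^\pi$, guess $z_i$ by choosing the nearer of the two candidate vectors on $(i,\pm)$. Each wrong guess accounts for squared error at least $\Delta^2/2\ge16\epsilon^2/m$. A successful estimate therefore gives at most $m/16$ wrong bits, and the expected fraction of wrong bits is at most $\frac13+\frac23\cdot\frac1{16}=\frac38$. Step 2 proves (b). When $m=1$, the table is $(1,-1)/\sqrt2$ for both values of $z$, so the same bound holds when it is supplied. This proves (a).

\medskip\noindent
\textbf{4. Part (c).} Take $m=1$, $\gamma=1/2$ and $c=1/4$. Make $(1,+)$ the root of a complete $8$-ary tree of depth $L\ge16$, so that $N=\Theta(8^L)$. Each new state has reward $0$ and moves to its parent. The row sums of $P^\pi$ are $1$ and its column sums are at most $9$, so $\|P^\pi\|_2\le\sqrt{1\cdot9}=3$. Hence $\|T_\pi\|\le\sqrt2/4+3/2<1.9$.

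A state at depth $k$ has value $2^{-k}Q^\pi(1,+)$, so the table is again independent of $z$. The $8^L$ leaves put the two possible value functions at distance at least $2^{L/2}\Delta\ge2^{L/2}\alpha/26$. For $\alpha=54\epsilon\,2^{-L/2}\le\theta_0$, this exceeds $2\epsilon$. A successful estimate then identifies $z$, and Step 2 gives $n=\Omega(2^{L/2}/\epsilon)=\Omega(N^{1/6}/\epsilon)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:model}}

\begin{proof}
Read the $N$ rewards and put $\rho=\epsilon/(2H^{3/2})\le1/2$. For each pair $x$ and each listed successor $s'$, use Lemma~\ref{lem:ae} to estimate $\sqrt{P(s'\mid x)}$ by a nonnegative number, with error $\rho/(2\sqrt d)$ and failure probability $\delta/(Nd)$. This takes the stated number of queries. Suppose that all the estimates succeed.

Each estimated row is within $\rho/2$ of the unit vector $\sqrt{P(\cdot\mid x)}$, and normalizing it moves it by at most $\rho/2$. Let $\widehat P(\cdot\mid x)$ consist of the squares of the normalized entries. Then
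\[
\sum_{s'}\sqrt{P(s'\mid x)\widehat P(s'\mid x)}\ge1-\rho^2/2\qquad\text{for every }x.
\]
Fix any policy and starting pair. Let $\mu_t$ and $\hat\mu_t$ be the laws of the first $t$ steps under $P$ and $\widehat P$. Summing out the steps from last to first gives
\[
\sum\sqrt{\mu_t\hat\mu_t}\ge(1-\rho^2/2)^t\ge1-t\rho^2/2,
\]
that is, $\|\sqrt{\mu_t}-\sqrt{\hat\mu_t}\|_2\le\rho\sqrt t$. By Cauchy--Schwarz, $\|\mu_t-\hat\mu_t\|_1\le2\rho\sqrt t$. Since $|r|\le1$,
\[
\|\widehat Q^\pi-Q^\pi\|_\infty\le2\rho\sum_{t\ge0}\gamma^t\sqrt t\le2\rho\Bigl(\sum_t\gamma^t\Bigr)^{1/2}\Bigl(\sum_tt\gamma^t\Bigr)^{1/2}\le2\rho H^{3/2}=\epsilon .
\]
The state values $V^\pi$ are averages of $Q^\pi$ and obey the same bound. If $\hat\pi$ is optimal for the model and $\pi^*$ for the true process, then
$V^{\hat\pi}\ge\widehat V^{\hat\pi}-\epsilon\ge\widehat V^{\pi^*}-\epsilon\ge V^{\pi^*}-2\epsilon$.
\end{proof}

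\subsection*{Proof of Theorem~\ref{thm:robust}}

\begin{proof}
Put $\eta=\epsilon/B$ and $\xi=\eta/(3NH)$. Now $x^*$ maximizes $|\tilde u|$, so $|\tilde u(x^*)|\ge N^{-1/2}$ and $|u(x^*)|\ge N^{-1/2}/2$. The vectors $\tilde w=\tilde u/\tilde u(x^*)$ and $w=u/u(x^*)$ therefore satisfy
\[
\|\tilde w-w\|_2\le\sqrt N\xi+2N\xi\le\eta/H\le\eta\|w\|_2 .
\]
Write $Q^\pi=qw$. The angle of the circuit satisfies $\cos2\theta=(P^\pi\tilde w)(x^*)$, so row $x^*$ of \eqref{eq:bellman} gives $r(x^*)=q(D(\theta)+e)$ with $|e|\le\eta/H\le\eta D(\theta)$. Thus
\[
\widehat Q^\pi=q\Bigl(1+\frac e{D(\theta)}\Bigr)\frac{D(\theta)}{D(\hat\theta)}\,\tilde w .
\]
By \eqref{eq:ratio}, its relative error is at most $(1+\eta)^3-1\le7\eta$ with probability at least $1-\delta$.
\end{proof}

\section{Assumption Justification and Discussion}\label{app:ass}

\paragraph{(A1) Sparsity.} Theorem~\ref{thm:main} does not use it.

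\paragraph{(A2) Spectral Bound.} We use it only to bound $\|Q^\pi\|_2$ and $H$. One may instead fix $\gamma$ and adopt either normalization implicit in \cite{qpolicy}. Its Algorithm 1 treats $Q^\pi$ as a unit vector. Its proof uses $\|Q^\pi\|_2\,\epsilon'=\epsilon$, where $\epsilon/\epsilon'=\widetilde O(d\kappa)$ is the number of rounds, and so takes $\|Q^\pi\|_2=\widetilde O(d\kappa)$. The first bound of Theorem~\ref{thm:main} gives $\widetilde O(1/\epsilon)$ and $\widetilde O(d\kappa/\epsilon)$ in these two cases, with no spectral assumption.

\paragraph{(A3) Stored Direction.} In \cite{qpolicy}, the normalized vector is stored in a structure that supports state preparation, and Appendix B there describes indexed access to the entries. Reading them involves no backup and no sample. If only the preparation circuit were exposed, tomography would recover $\pm u$ to the precision of Theorem~\ref{thm:robust}, again without a query. The algorithm is unaffected by the sign. If the unnormalized $Q^\pi$ were stored, there would be nothing to compute. If (A3) provided only memory for the algorithm's own iterates, Theorem~\ref{thm:lower}(b) would refute the bound.

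\section{Limitations and Extensions}

\paragraph{Limitations.} We count queries, as the original theorem does. Scanning the table and writing the answer take a further $O(N)$ operations. Theorem~\ref{thm:model} needs known successor lists and pays a factor $d^{3/2}$, both of which the algorithm of \cite{wang} avoids.

\paragraph{Extensions.} Wang et al.\ \cite{wang} ask whether a model-based quantum algorithm can be optimal. Theorem~\ref{thm:model} attains their rate when the supports are known and of constant size. We do not settle the dense case.

\end{document}
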